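# A Short Convergence Proof for the Relaxed Inertial Forward–Backward–Half-Forward Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the weak convergence theorem of Zong, Tang and Zhang for the relaxed inertial forward–backward–half-forward method. The method seeks a zero, assumed to exist, of the sum of a maximal monotone, a monotone Lipschitz and a cocoercive operator in a real Hilbert space. Inertia is handled by one exact identity for an energy that is a sum of two squared norms, so neither a separate boundedness argument nor the Alvarez–Attouch lemma is needed. The proof covers the whole parameter range of the original theorem. It also allows any inertial parameters in $[0,\alpha]$ with $\alpha<1$, monotone or not, provided that the step sizes and relaxation parameters stay away from zero and satisfy explicit upper bounds.

**Keywords:** monotone inclusion; forward–backward–half-forward splitting; inertia; relaxation; Fejér monotonicity

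## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. This paper concerns the problem

$$\text{find}\quad x\in\mathcal H\quad\text{such that}\quad 0\in Ax+Bx+Cx. \tag{1}$$

Here $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, and $C:\mathcal H\to\mathcal H$ is $\beta$-cocoercive, with $L,\beta>0$. The solution set $Z=\operatorname{zer}(A+B+C)$ is assumed to be nonempty throughout.

For $C=0$, problem (1) is solved by Tseng's method [1]. Briceño-Arias and Davis [2] treated the general case by the forward–backward–half-forward (FBHF) method, which evaluates $C$ once per iteration. Its step sizes are limited by

$$\chi=\frac{4\beta}{1+\sqrt{1+16\beta^2L^2}},\qquad\text{the positive root of}\quad \chi^2L^2+\frac{\chi}{2\beta}=1. \tag{2}$$

Inertia goes back to Polyak [3] and was brought to monotone inclusions by Alvarez and Attouch [4]. It has been combined with relaxation for proximal and forward–backward methods by Attouch and Cabot [5,6], and for Tseng's method in [7,8]. Zong, Tang and Zhang [9] introduced the relaxed inertial FBHF (RIFBHF) method, recalled in (6) below. Their main result, [9, Theorem 1], states that it converges weakly to a point of $Z$ under the following conditions. The inertial parameters $\alpha_k$ are nondecreasing, $\lambda_k\ge0$, and

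$$0\le\alpha_k\le\alpha<1,\qquad 0<\eta\le\gamma_k\le\chi-\eta,\qquad \gamma_k\to\gamma, \tag{3}$$

$$0<\lim_{k\to\infty}\lambda_k<\frac{2(1+\gamma L)-\varepsilon}{(1+\gamma L)^2}\,\frac{(1-\alpha)^2}{2\alpha^2-\alpha+1},\qquad \varepsilon=\frac{\chi}{2\beta}. \tag{4}$$

(The limit $\gamma$ is introduced in [9] just before the theorem.) Maulén, Roldán and Vega [10] later studied a more general scheme, with a better relaxation bound. Their inertial parameters are either nondecreasing, or decreasing with summable excess over their limit.

For nondecreasing $\alpha_k$, the proofs in [7–10] follow the pattern of [4]. The most economical version known to us is that of Maulén, Fierro and Peypouquet [11] for Krasnoselskii–Mann iterations. After a one-step estimate for the underlying method, all of these proofs pass through three stages.

1. An energy of the form $\|z_k-z^*\|^2-a_k\|z_{k-1}-z^*\|^2+b_k\|z_k-z_{k-1}\|^2$ is shown to decrease, using the monotonicity of $\alpha_k$.
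2. Since this energy has a negative term, a further argument bounds it from below.
3. A second-order recursive inequality, the Alvarez–Attouch lemma, gives the convergence of $\|z_k-z^*\|$.

The purpose of this paper is to replace these three stages by one identity. For a suitable extrapolated point $u_k$, we compute exactly the change in

$$\|u_k-z^*\|^2+\|u_k-z_k\|^2$$

over one iteration. The proof then ends as it would for a method without inertia. We obtain the theorem of [9] in full, and the monotonicity of $\alpha_k$ is never used.

Several ingredients come from earlier work. The one-step estimate in Proposition 1 is essentially that of [2], written in the inner-product form used in [8], with the sharper constant found in [10, Proposition 3.5]. Extrapolated points like $u_k$ are standard for accelerated and heavy-ball methods in convex minimization [12–14]. Our weights $1+s_k$ are those of Attouch and Cabot [5,6,13], who also used them to treat nonmonotone inertia in proximal and forward–backward methods. Uniqueness of the weak cluster point follows by Opial's argument [15]. Our contribution is the choice of energy and the identity in Proposition 2, which we have not found in the literature.

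Section 2 fixes the notation and recalls one standard lemma. Section 3 contains the algorithm and the convergence proof. Section 4 records the consequence for composite inclusions, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, and $\operatorname{zer}A=\{x\mid 0\in Ax\}$. The following notions are standard [16].

- $A:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is maximal monotone if it also has no proper monotone extension.
- For maximal monotone $A$ and $\gamma>0$, the resolvent $J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1}$ is single-valued and defined on all of $\mathcal H$ (Minty's theorem).
- $C$ is $\beta$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$. Such an operator is monotone and $\beta^{-1}$-Lipschitz.

The next fact is classical and is also used in the earlier proofs. We include its proof for completeness.

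**Lemma 1.** *Let $A$ be maximal monotone, and let $F:\mathcal H\to\mathcal H$ be monotone and $\ell$-Lipschitz with $\ell>0$. If $v_j\in(A+F)x_j$, $x_j\rightharpoonup\bar x$ and $v_j\to0$, then $0\in(A+F)\bar x$.*

**Proof.** Take $0<\tau<1/\ell$ and $y=J_{\tau A}(\bar x-\tau F\bar x)$. Then $v=\tau^{-1}(\bar x-y)+Fy-F\bar x$ belongs to $(A+F)y$. Passing to the limit in $\langle v-v_j,y-x_j\rangle\ge0$ gives

$$0\le\langle v,y-\bar x\rangle\le(\ell-\tau^{-1})\|y-\bar x\|^2 .$$

Hence $y=\bar x$ and $v=0$. □

Finally, for $0<\gamma\le\chi$ we set

$$\rho(\gamma)=1+\frac{1-\gamma^2L^2-\gamma/(2\beta)}{1+\gamma^2L^2}=\frac{2-\gamma/(2\beta)}{1+\gamma^2L^2}. \tag{5}$$

By (2), we have $\chi L<1$, and both fractions in (5) have nonnegative numerators.

## 3. The RIFBHF Algorithm

Given $z_0,z_1\in\mathcal H$, the method of [9] computes, for $k\ge1$,

$$\begin{cases}
w_k=z_k+\alpha_k(z_k-z_{k-1}),\\
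x_k=J_{\gamma_kA}\big(w_k-\gamma_k(B+C)w_k\big),\\
t_k=x_k+\gamma_k(Bw_k-Bx_k),\\
z_{k+1}=(1-\lambda_k)w_k+\lambda_kt_k .
\end{cases} \tag{6}$$

The choice $\alpha_k=0$, $\lambda_k=1$ gives the FBHF method. We use the abbreviations

$$p_k=w_k-x_k,\qquad d_k=w_k-t_k,\qquad q_k=w_k-z_k,\qquad e_k=w_k-z_{k+1}=\lambda_kd_k .$$

The first proposition concerns the operators and does not involve inertia.

**Proposition 1.** *In problem (1), let $z^*\in Z$ and $0<\gamma_k\le\chi$. Then the iterates of (6) satisfy*

(i) $\gamma_k^{-1}d_k-Cw_k\in(A+B)x_k$ *and* $(1-\chi L)\|p_k\|\le\|d_k\|$;

(ii) $2\langle d_k,w_k-z^*\rangle\ge\rho(\gamma_k)\|d_k\|^2$.

**Proof.** Drop the index $k$ and put $b=\gamma(Bw-Bx)$. Then $d=p-b$, $\|b\|\le\gamma L\|p\|$ and $\langle b,p\rangle\ge0$.

(i) The definition of $x$ gives $\gamma^{-1}p-Bw-Cw\in Ax$, and adding $Bx$ gives the inclusion. The inequality follows from $\|d\|\ge\|p\|-\|b\|$.

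(ii) Put $c=Cw-Cz^*$. Since $-Cz^*\in(A+B)z^*$, part (i), the monotonicity of $A+B$ and the cocoercivity of $C$ give

$$\gamma^{-1}\langle d,x-z^*\rangle\ge\langle c,w-z^*\rangle-\langle c,p\rangle\ge\beta\|c\|^2-\|c\|\|p\|\ge-\frac{\|p\|^2}{4\beta}.$$

Adding $2\langle d,p\rangle=\|d\|^2+\|p\|^2-\|b\|^2$ to $2\gamma$ times this inequality, we obtain

$$2\langle d,w-z^*\rangle\ge\|d\|^2+\Big(1-\gamma^2L^2-\frac{\gamma}{2\beta}\Big)\|p\|^2 .$$

The coefficient of $\|p\|^2$ is nonnegative, and $\|d\|^2\le\|p\|^2+\|b\|^2\le(1+\gamma^2L^2)\|p\|^2$. This proves (ii). □

The second proposition concerns inertia and does not involve the operators. Suppose that $0\le\alpha_k\le\alpha<1$, and let

$$s_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots .$$

Then

$$s_k=\alpha_k(1+s_{k+1}),\qquad 0\le s_k\le\sigma:=\frac{\alpha}{1-\alpha}. \tag{7}$$

For $z\in\mathcal H$, define

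$$u_k=z_k+s_k(z_k-z_{k-1}),\qquad E_k(z)=\|u_k-z\|^2+\|u_k-z_k\|^2 .$$

These quantities appear only in the analysis.

**Proposition 2.** *Assume that $0\le\alpha_k\le\alpha<1$ for all $k$. Fix $k\ge1$ and write $s=s_{k+1}$. Then the iterates of (6) satisfy*

(i) $u_k-z_k=(1+s)q_k$ *and* $u_{k+1}=u_k-(1+s)e_k$;

(ii) *for every $z\in\mathcal H$,*

$$E_k(z)-E_{k+1}(z)=(1+s)\Big[2\langle e_k,w_k-z\rangle-(1+s+2s^2)\|e_k\|^2\Big]+(1+2s)\|q_k+se_k\|^2 . \tag{8}$$

**Proof.** Write $q=q_k$ and $e=e_k$.

(i) The first equality follows from (7) and $q=\alpha_k(z_k-z_{k-1})$. Since $z_{k+1}-z_k=q-e$, we have $u_{k+1}=z_k+(1+s)(q-e)$, which gives the second.

(ii) We have $u_k=w_k+sq$ and $u_{k+1}-z_{k+1}=s(q-e)$. Together with (i), this gives

$$\begin{aligned}
\|u_k-z\|^2-\|u_{k+1}-z\|^2&=2(1+s)\langle e,w_k-z+sq\rangle-(1+s)^2\|e\|^2,\\
\|u_k-z_k\|^2-\|u_{k+1}-z_{k+1}\|^2&=(1+s)^2\|q\|^2-s^2\|q-e\|^2 .
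\end{aligned}$$

The sum of the right-hand sides is

$$2(1+s)\langle e,w_k-z\rangle+(1+2s)\big(\|q\|^2+2s\langle q,e\rangle\big)-(1+2s+2s^2)\|e\|^2 .$$

Completing the square gives (8), because $1+2s+2s^2+s^2(1+2s)=(1+s)(1+s+2s^2)$. □

We can now prove the main theorem.

**Theorem 1.** *Consider problem (1) with $Z\ne\varnothing$. Assume that $0\le\alpha_k\le\alpha<1$, $0<\eta\le\gamma_k\le\chi$ and $\lambda_k\ge0$ for all $k$, and that*

$$\liminf_{k\to\infty}\lambda_k>0,\qquad \limsup_{k\to\infty}\frac{\lambda_k}{\rho(\gamma_k)}<\frac{(1-\alpha)^2}{2\alpha^2-\alpha+1}. \tag{9}$$

*Then the sequence $\{z_k\}$ generated by (6) converges weakly to a point of $Z$. In particular, this holds under the assumptions (3) and (4) of [9, Theorem 1].*

**Proof.** The upper bound in (9) equals $1/(1+\sigma+2\sigma^2)$. Hence there are $\delta>0$ and $k_0$ such that, for all $k\ge k_0$,

$$\lambda_k\ge\delta,\qquad \frac{\rho(\gamma_k)}{\lambda_k}\ge1+\sigma+2\sigma^2+\delta .$$

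Let $z^*\in Z$ and $k\ge k_0$. Proposition 1(ii) gives $2\langle e_k,w_k-z^*\rangle\ge(\rho(\gamma_k)/\lambda_k)\|e_k\|^2$. Since $0\le s_{k+1}\le\sigma$, identity (8) yields

$$E_k(z^*)-E_{k+1}(z^*)\ge\delta\|e_k\|^2+\|q_k+s_{k+1}e_k\|^2 . \tag{10}$$

As $E_k(z^*)\ge0$, the sequence $\{E_k(z^*)\}$ converges, $\{u_k\}$ is bounded, and $e_k\to0$ and $q_k\to0$. It follows that $d_k=e_k/\lambda_k\to0$. Propositions 1(i) and 2(i) then give $p_k\to0$ and $u_k-z_k\to0$, so that also $x_k-u_k\to0$.

By Proposition 1(i),

$$\gamma_k^{-1}d_k+Cx_k-Cw_k\in(A+B+C)x_k .$$

The left-hand side tends strongly to zero, because $\gamma_k\ge\eta$ and $C$ is Lipschitz. Lemma 1 with $F=B+C$ shows that every weak sequential cluster point of $\{u_k\}$ lies in $Z$.

If $\bar z$ and $\hat z$ are two such points, then

$$E_k(\bar z)-E_k(\hat z)=2\langle u_k,\hat z-\bar z\rangle+\|\bar z\|^2-\|\hat z\|^2$$

converges. Taking limits along the two subsequences gives $\langle\bar z,\hat z-\bar z\rangle=\langle\hat z,\hat z-\bar z\rangle$, that is, $\bar z=\hat z$. Thus the bounded sequence $\{u_k\}$ converges weakly to a point of $Z$, and so does $\{z_k\}$.

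Finally, assume (3) and (4). Since $\gamma\le\chi$, (2) gives $0\le1-\gamma^2L^2-\varepsilon\le1-\gamma^2L^2-\gamma/(2\beta)$. Therefore

$$\frac{2(1+\gamma L)-\varepsilon}{(1+\gamma L)^2}=1+\frac{1-\gamma^2L^2-\varepsilon}{(1+\gamma L)^2}\le\rho(\gamma)=\lim_{k\to\infty}\rho(\gamma_k),$$

and (9) holds. □

**Remark 1** (Inertia and Fejér monotonicity). *Inequality (10) says that, from $k_0$ on, the pairs $(u_k,\,u_k-z_k)$ are Fejér monotone with respect to $Z\times\{0\}$ in the Hilbert direct sum $\mathcal H\oplus\mathcal H$. The factor $(1-\alpha)^2/(2\alpha^2-\alpha+1)$ in (4) is the reciprocal of the coefficient $1+s+2s^2$ in (8) at $s=\sigma$. This coefficient increases with $s\ge0$, which is why only an upper bound on $\alpha_k$ matters.*

**Remark 2.** *Table 1 compares the treatment of inertia with that in the closest earlier proofs. Theorem 1 also does not require any of the three parameter sequences to converge.*

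**Table 1.** Treatment of inertia in the convergence proofs.

| Proof | Inertial parameters | Lower bound on the energy | Convergence of distances to solutions |
|---|---|---|---|
| [9, Theorem 1], [10, Theorem 3.6] | nondecreasing | geometric recursion | Alvarez–Attouch lemma |
| [11, Theorems 4 and 6] | nondecreasing | argument by contradiction | summation of positive parts |
| Theorem 1 | arbitrary in $[0,\alpha]$ | sum of squares | read off from (10) |

## 4. Composite Monotone Inclusion Problem

The application in [9, Section 4] carries over to the parameters of Theorem 1. Let $A$ and $C$ be as in (1). Let $\mathcal G$ be a real Hilbert space, $D:\mathcal G\to2^{\mathcal G}$ a maximal monotone operator, and $K:\mathcal H\to\mathcal G$ a nonzero bounded linear operator. Consider the inclusion

$$0\in Ax+K^*DKx+Cx. \tag{11}$$

Following the primal–dual reformulation of [17], define on $\mathcal H\oplus\mathcal G$

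$$M(x,y)=Ax\times D^{-1}y,\qquad S(x,y)=(K^*y,-Kx),\qquad N(x,y)=(Cx,0).$$

**Corollary 1.** *Suppose that (11) has a solution and that the parameters satisfy the assumptions of Theorem 1 with $L=\|K\|$. Apply (6) with $(M,S,N)$ in place of $(A,B,C)$. Then the $\mathcal H$-components of $z_k$ converge weakly to a solution of (11).*

**Proof.** The operator $M$ is maximal monotone, $S$ is skew and $\|K\|$-Lipschitz, and $N$ is $\beta$-cocoercive. A pair $(x,y)$ is a zero of $M+S+N$ exactly when $y\in DKx$ and $0\in Ax+K^*y+Cx$. Hence zeros exist and their first components solve (11). The claim follows from Theorem 1. □

## 5. Conclusions

The convergence theorem for the RIFBHF method follows from a one-step estimate for FBHF and the single identity (8). The argument recovers [9, Theorem 1] in full. Under the step size and relaxation conditions of Theorem 1, it applies to every inertial sequence in $[0,\alpha]$ with $\alpha<1$.
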